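\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\textsf{E}}
\newcommand{\PP}{\textsf{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1.}\ }
\newcommand{\eop}{\hfill$\Box$\medskip}
\journal{}

\begin{document}
\begin{frontmatter}

\title{On the Comparison of Minimax Risks for Point Processes with Bounded Intensities and Gaussian White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare the minimax risk for a Poisson point process with the minimax risk for the Gaussian white noise whose drift is its intensity. The model is any family of intensities bounded by one with respect to a measure of mass at most $n$. No smoothness, convexity or entropy condition is imposed. For every loss given by a metric on a compact action space, the point process observed $O(\log^2 n)$ times longer has at most $2+o(1)$ times the Gaussian risk, and the constant $2$ is optimal. If the intensities are also bounded away from zero, a converse holds with logarithmic factors in time and in risk. For $p$-th power $L^p$ losses the logarithms disappear. As an application, density estimation and white noise have the same polynomial rate for every such loss and every family of densities bounded above and away from zero. We also show that estimators made of stochastic integrals with deterministic integrands can miss the minimax risk by an unbounded factor.
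\end{abstract}

\begin{keyword}
Comparison of experiments, Dol\'eans-Dade exponential, Gaussian white noise, Minimax risk, Multivariate point process.
\end{keyword}

\end{frontmatter}

\section{Introduction}

Much of nonparametric statistics rests on the belief that a point process behaves like Gaussian white noise. Concentration inequalities are the usual way to put this belief to work. Van de Geer \cite{vdg} used a Bernstein inequality for martingales to obtain rates of convergence for counting processes. With the same aim, Wang, Lin and Su \cite{wls} combined the Dol\'eans-Dade formula with generic chaining \cite{tal} to study families of stochastic integrals of multivariate point processes. The purpose of this paper is to compare the optimal rates themselves, for arbitrary bounded models.

Let us first recall the classical result. Consider a H\"older ball of densities on $[0,1]$, of smoothness $s>1/2$ and bounded away from zero. Nussbaum \cite{nus} proved that $n$ independent observations with density $f$ are asymptotically equivalent, in the sense of Le Cam, to
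\begin{equation}\label{nuss}
dY_t=\sqrt{f(t)}\,dt+\tfrac12 n^{-1/2}\,dW_t,\qquad 0\le t\le 1.
\end{equation}
See \cite{bclz,rs} for Poisson processes and for quantitative versions. Brown and Zhang \cite{bz} showed that the equivalence fails at $s=1/2$. For rougher models, rates have been computed separately on the two sides. Under the Hellinger loss they can often be read off from metric entropy \cite{bir,yb}, but we know of no such formula for a general loss or a general functional. This raises the question whether the rates must agree even when the experiments are far apart.

Let $E$ be a standard Borel space and $\Lambda$ a measure on $E$ with $\Lambda(E)\le n$, where $n\ge2$. Let $\Theta$ be any set, and let $\lambda_\theta$, $\theta\in\Theta$, be measurable functions on $E$ with
\begin{equation}\label{up}
0\le\lambda_\theta\le1 .
\end{equation}
In the experiment $\cP_T$ we observe a multivariate point process $\mu$ on $(0,T]\times E$ with compensator
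\begin{equation}
\nu^\theta(dt,dx)=\lambda_\theta(x)\,dt\,\Lambda(dx),
\end{equation}
that is, a Poisson process. In the experiment $\cG_T$ we observe, on the same set,
\begin{equation}
Y(dt,dx)=\lambda_\theta(x)\,dt\,\Lambda(dx)+W(dt,dx),
\end{equation}
where $W$ is Gaussian white noise with control measure $dt\,\Lambda(dx)$. By sufficiency, multiplying $T$ by a constant has the same effect as multiplying $\Lambda$ by it.

The quantity to be estimated is $\tau(\theta)$, where $\tau$ is any map from $\Theta$ into a compact metric space $(A,d)$. For an experiment $\cX$ and $p\ge1$ put
\begin{equation}
R_p(\cX)=\inf_{\hat\tau}\sup_{\theta\in\Theta}\big(\E_\theta\, d(\hat\tau,\tau(\theta))^p\big)^{1/p},\qquad R(\cX)=R_1(\cX),
\end{equation}
where the infimum is over randomized estimators. Subject to compactness, this covers nonlinear functionals, tests, and the estimation of $(\psi*\nu^\theta_1)_{\psi\in\Psi}$ uniformly over any class $\Psi$ of functions on $E$. The letter $C$ denotes a constant, universal unless stated otherwise, which may change from line to line.

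Our main result is the following.

\begin{theorem}\label{T1}
Assume (\ref{up}). Then for every integer $k\ge1$ and every $p\ge1$,
\begin{equation}\label{main}
R_p(\cP_{9k^2})\le 2\exp(n3^{-k})\,R_p(\cG_1).
\end{equation}
In particular $R_p(\cP_{C\log^2n})\le3R_p(\cG_1)$. The factor $2$ is optimal: for every $\varepsilon>0$ there is an $n$ such that, for every $T$, some model and some loss satisfy $R(\cP_T)>(2-\varepsilon)R(\cG_1)$.
\end{theorem}

The proof, given in Section 2, rests on two observations. By the triangle inequality, the joint law of two independent draws from the posterior determines the Bayes risk within a factor $2$. This law is quadratic in the posterior, so it evolves only through the predictable covariation of the posterior martingale. We match the Gaussian covariation by a signed combination of Poisson covariations, and put the negative terms on the Gaussian side as additional observations.

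The converse needs a lower bound on the intensities, since a Poisson process has little noise where its intensity is small.

\begin{theorem}\label{T2}
Assume that $a\le\lambda_\theta\le1$ for all $\theta$, where $a>0$. Then for every integer $k\ge1$,
\begin{equation}
R(\cG_{15k/a})\le C\,k\,n^{1/k}\,R(\cP_1).
\end{equation}
In particular $R(\cG_{C(\log n)/a})\le C(\log n)\,R(\cP_1)$.
\end{theorem}

We do not know whether the logarithms in these two theorems can be removed in general. For the most common losses they can.

\begin{theorem}\label{T3}
Assume (\ref{up}). For the left-hand inequalities below, assume also that $\lambda_\theta\ge a>0$ for all $\theta$.

(i) If $A$ is a compact convex subset of a Hilbert space, then
\begin{equation}
R_2(\cG_{1/a})\le R_2(\cP_1)\le R_2(\cG_1).
\end{equation}

(ii) If $A$ is a compact subset of an $L^p$ space, $1\le p<\infty$, then
\begin{equation}
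\tfrac14R_p(\cG_{1/a})\le R_p(\cP_1)\le 4R_p(\cG_1).
\end{equation}
\end{theorem}

Several of our tools come from information theory. Theorem \ref{T3}(i) and inequality (\ref{ln}) below are comparisons in the ``less noisy'' order of K\"orner and Marton \cite{km}. They are close to the known tensorization and $\chi^2$ description of that order \cite{pw,mp}, and to universality results for mutual information such as \cite{dam}. The main new point is the passage to arbitrary metric losses in Theorems \ref{T1} and \ref{T2}. The proof of Theorem \ref{T2} uses the variational form of the rate-distortion function \cite{bla} and the stability of the exponential mechanism \cite{mt}. Posterior draws and rate-distortion functionals also appear in recent proofs of the majorizing measure theorem \cite{zad,pz}.

Section 3 contains applications to multiplicative intensity models and to density estimation. It ends with a model in which no family of stochastic integrals with deterministic integrands comes near the risk given by Theorem \ref{T1}.

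\section{Proofs of Theorems \ref{T1}, \ref{T2} and \ref{T3}}

We use the minimax theorem in the following form \cite[Chapter 8]{str}. For a dominated experiment, a compact metric action space and a bounded loss that is continuous in the action, the minimax risk is the supremum of the Bayes risks over finitely supported priors. All our experiments are dominated. We therefore work with a finite set $\Theta$ and a prior $\pi$ that charges each of its points. We write $d(\theta,z)$ for $d(\tau(\theta),z)$, and similarly $d(\theta,\theta')$.

A \emph{posterior draw} is a variable $\theta'$ which, given the data, is an independent copy of $\theta$. For any estimator $\hat\tau$, the pairs $(\theta,\hat\tau)$ and $(\theta',\hat\tau)$ have the same law. Hence
\begin{equation}\label{two}
\big(\E\, d(\theta,\theta')^p\big)^{1/p}\le2\big(\E\, d(\theta,\hat\tau)^p\big)^{1/p}.
\end{equation}
On the other hand, $\tau(\theta')$ is itself an estimator.

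We shall interpolate between experiments. Let $b_1,\dots,b_k$ be bounded nonnegative measurable functions on $E$ such that all $b_j+\lambda_\theta$ are bounded away from zero. For $s=(s_0,\dots,s_k)\in[0,\infty)^{k+1}$, observe $Y$ up to time $s_0$. For each $j\ge1$, observe up to time $s_j$ a point process $\mu_j$ with compensator $(b_j+\lambda_\theta)\,dt\,d\Lambda$. These observations are independent given $\theta$. Let $\pi_s$ be the posterior. For a nonempty set $\Gamma\subset\Theta$ put
\[
m^\Gamma_s=\frac{1}{\pi_s(\Gamma)}\sum_{\theta\in\Gamma}\pi_s(\theta)\lambda_\theta,\qquad m_s=m^\Theta_s ,
\]
\[
K_s(\theta,\theta')=\E\big[\pi_s(\theta)\pi_s(\theta')\big],\qquad H_s(\Gamma)=\E\big[\pi_s(\Gamma)\log\pi_s(\Gamma)\big].
\]
Thus $K_s$ is the joint law of the parameter and a posterior draw. Write $\partial_j=\partial/\partial s_j$ and $\kappa(y,z)=y\log(y/z)-y+z$.

\begin{lemma}\label{L}
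The functions $K_s$ and $H_s$ are continuously differentiable in $s$. With $\varphi_0=1$ and $\varphi_j=1/(b_j+m_s)$ for $j\ge1$,
\begin{equation}\label{dK}
\partial_jK_s(\theta,\theta')=\E\Big[\pi_s(\theta)\pi_s(\theta')\int(\lambda_\theta-m_s)(\lambda_{\theta'}-m_s)\,\varphi_j\,d\Lambda\Big].
\end{equation}
Moreover, for $j\ge1$,
\begin{align}
\partial_0H_s(\Gamma)&=\tfrac12\,\E\Big[\pi_s(\Gamma)\int(m^\Gamma_s-m_s)^2\,d\Lambda\Big],\label{dH0}\\
\partial_jH_s(\Gamma)&=\E\Big[\pi_s(\Gamma)\int\kappa(b_j+m^\Gamma_s,\,b_j+m_s)\,d\Lambda\Big].\label{dHj}
\end{align}
\end{lemma}

The proof uses only the classical filtering equations \cite{ls}. Formulas of the type (\ref{dH0}) and (\ref{dHj}) go back to Duncan \cite{dun} and Kabanov \cite{kab}.

\pf{Proof}
Let $t=s_j$ vary, and put the other observations in the initial $\sigma$-field. Suppose first that $j\ge1$. In the filtration of the observations, $\mu_j$ has compensator $\bar\nu=(b_j+m_{t-})\,dt\,d\Lambda$. By Bayes' formula, a point with mark $x$ multiplies $\pi_t(\Gamma)$ by $(b_j+m^\Gamma_{t-})(x)/(b_j+m_{t-})(x)$. Between points, the logarithmic derivative of $\pi_t(\Gamma)$ is $-\int(m^\Gamma_t-m_t)\,d\Lambda$. So $\pi_t(\Gamma)$ is a Dol\'eans-Dade exponential,
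\[
\pi_t(\Gamma)=\pi_0(\Gamma)\,\mathcal E\big(V^\Gamma*(\mu_j-\bar\nu)\big)_t,\qquad V^\Gamma=\frac{m^\Gamma_{t-}-m_{t-}}{b_j+m_{t-}} .
\]
The bounded martingales $\pi_t(\theta)$ and $\pi_t(\theta')$ therefore have predictable covariation $\big(\pi_-(\theta)\pi_-(\theta')V^{\{\theta\}}V^{\{\theta'\}}\big)*\bar\nu$. By It\^o's formula, the compensator of $\pi_t(\Gamma)\log\pi_t(\Gamma)$ is $\big(\pi_-(\Gamma)\,\kappa(1+V^\Gamma,1)\big)*\bar\nu$. Taking expectations gives (\ref{dK}) and (\ref{dHj}) in integrated form.

For $j=0$, the innovation $\bar W=Y-m_t\,dt\,d\Lambda$ is a white noise, and
\[
d\pi_t(\Gamma)=\pi_t(\Gamma)\int_E(m^\Gamma_t-m_t)(x)\,\bar W(dt,dx).
\]
It\^o's formula gives (\ref{dK}) and (\ref{dH0}) in integrated form. In both cases the martingale terms have bounded integrands.

Finally, the expressions in square brackets are bounded continuous functions of $\pi_s$ on the open simplex, and $\pi_s$ is continuous in probability. Hence all partial derivatives exist and are jointly continuous in $s$.
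\eop

\pf{Proof of Theorem \ref{T1}}
We prove a slightly more general statement, for use in Section 3. Suppose that $\ell\le\lambda_\theta\le\ell+\rho$ for all $\theta$, where $\ell:E\to[0,1]$ is measurable and $0<\rho\le1$. Then
\begin{equation}\label{local}
R_p(\cP_{9k^2})\le2e^{n\delta}R_p(\cG_1),\qquad \delta=\Big(\frac{\rho}{2+\rho}\Big)^k .
\end{equation}
The choice $\ell=0$, $\rho=1$ gives (\ref{main}).

We first approximate the constant $1$ by a sum of simple fractions. Let $T_k$ be the Chebyshev polynomial, $T_k(\cos x)=\cos kx$. For $1\le j\le k$ put
\[
x_j=\frac{(2j-1)\pi}{4k},\qquad y_j=\frac1{\sin^2x_j},\qquad w_j=\frac{(-1)^{j-1}\cos x_j}{k\sin^3x_j}.
\]
The zeros of $T_k$ are the numbers $\cos2x_j$, and $T_k'(\cos2x_j)=(-1)^{j-1}k/\sin2x_j$. By partial fractions, for $z>0$,
\[
\frac1{T_k(1+2/z)}=\sum_{j=1}^k\frac{(-1)^{j-1}\sin2x_j}{k\,(2\sin^2x_j+2/z)}=\sum_{j=1}^k\frac{w_j}{y_j}\cdot\frac{z}{y_j+z}.
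\]
Letting $z\to\infty$ shows that $\sum_jw_j/y_j=1$. So the right-hand side equals $1-\sum_jw_j/(y_j+z)$. Since $T_k(y)\ge y^k$ for $y\ge1$, we obtain
\begin{equation}\label{approx}
\Big|\sum_{j=1}^k\frac{w_j}{y_j+z}-1\Big|\le\delta,\qquad 0\le z\le\rho .
\end{equation}
Also $\sin x_j\ge(2j-1)/(2k)$, so that
\begin{equation}\label{cost}
\sum_{j=1}^k|w_j|\le8k^2\sum_{j\ge1}(2j-1)^{-3}\le9k^2 .
\end{equation}

Now apply Lemma \ref{L} with $b_j=y_j-\ell$. These functions are nonnegative, and $b_j+\lambda_\theta\ge y_j\ge1$. For $0\le u\le1$ define $s(u)$ by
\[
s_0(u)=1-u,\qquad
s_j(u)=\begin{cases}u\,w_j,& w_j>0,\\ (1-u)\,|w_j|,& w_j<0.\end{cases}
\]
Then $s_0'=-1$ and $s_j'=w_j$. By (\ref{dK}), the derivative of $K_{s(u)}(\theta,\theta')$ in $u$ is
\[
\E\Big[\pi_s(\theta)\pi_s(\theta')\int(\lambda_\theta-m_s)(\lambda_{\theta'}-m_s)\Big(\sum_{j=1}^k\frac{w_j}{y_j+m_s-\ell}-1\Big)d\Lambda\Big].
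\]
We have $0\le m_s-\ell\le\rho$ and $|\lambda_\theta-m_s|\le1$. By (\ref{approx}), the derivative is at most $n\delta K_{s(u)}(\theta,\theta')$ in absolute value. Therefore
\begin{equation}\label{match}
K_{s(1)}(\theta,\theta')\le e^{n\delta}K_{s(0)}(\theta,\theta')\qquad\text{for all }\theta,\theta'.
\end{equation}

The experiment at $s(1)$ consists only of the processes $\mu_j$ with $w_j>0$, each observed for time $w_j$. By (\ref{cost}) it can be generated from $\cP_{9k^2}$ without knowledge of $\theta$. Indeed, take disjoint time intervals of lengths $w_j$, and on the $j$-th one add an independent Poisson process of intensity $b_j$. A posterior draw in this experiment thus gives an estimator in $\cP_{9k^2}$. Its Bayes risk for the loss $d^p$ is $\sum K_{s(1)}(\theta,\theta')d(\theta,\theta')^p$.

The experiment at $s(0)$ contains $\cG_1$. By (\ref{match}) and (\ref{two}), every estimator $\hat\tau$ in $\cG_1$ satisfies
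\[
\sum_{\theta,\theta'}K_{s(1)}(\theta,\theta')\,d(\theta,\theta')^p\le e^{n\delta}\,2^p\,\E\, d(\theta,\hat\tau)^p .
\]
The minimax theorem now gives (\ref{local}). Taking the least $k$ with $3^k\ge3n$ gives the second assertion, since $2e^{1/3}<3$.

It remains to show that the factor $2$ is optimal. Let $E=\{1,\dots,N\}$, $\Lambda(\{i\})=n/N$, $\Theta=\{-1,1\}^N$ and $\lambda_\theta(i)=(1+\theta_i)/2$. Call $\sigma\in\{-1,1\}^N$ \emph{good} for $\theta$ if $\langle\sigma,\theta\rangle\ge\sqrt{nN}/5$. Let $A$ be the disjoint union of $\Theta$ and a second copy of $\{-1,1\}^N$, and let $\tau$ be the inclusion of $\Theta$. Put $d(\theta,\sigma)=1$ when $\sigma$ lies in the second copy and is good for $\theta$, and put $d=2$ for all other pairs of distinct points. This is a metric. Fix $n$ and $T$, and let $N\to\infty$.

In $\cG_1$, let $\sigma_i$ be the sign of $Y((0,1]\times\{i\})-n/(2N)$. Then $\langle\sigma,\theta\rangle/\sqrt N$ has mean $\sqrt{n/(2\pi)}+o(1)$ and variance at most $1$. Chebyshev's inequality gives $R(\cG_1)\le1+26/n+o(1)$.

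In $\cP_T$, take the uniform prior, and let $M$ be the number of observed points. The posterior is a product measure. Each coordinate without a point has posterior mean at most $Tn/N$ in absolute value. So the probability of guessing $\theta$ exactly tends to zero. For any $\sigma$ chosen from the data, $\langle\sigma,\theta\rangle$ has conditional mean at most $M+Tn$ and conditional variance at most $N$. Since $\E M\le Tn$, the vector $\sigma$ is good with probability at most $25/n+o(1)$. Hence $R(\cP_T)\ge2-25/n-o(1)$, and it suffices to take $n$ large.
\eop

\begin{remark}\rm
The triangle inequality cannot be dropped. In the last example, take as loss the indicator that $\sigma$ is not good. The Gaussian risk is then $O(1/n)$ and the Poisson risk is $1-O(1/n)$, for any $T$ and all large $N$.
\end{remark}

\pf{Proof of Theorem \ref{T2}}
In this proof $\mu$ denotes an observation from $\cP_1$, and $Y$ an observation from $\cG_{1/a}$. We write $I$ for mutual information and $\KL$ for relative entropy.

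Let $U$ take finitely many values and be independent of the observations given $\theta$. We claim that
\begin{equation}\label{ln}
I(U;\theta\,|\,Y)\le I(U;\theta\,|\,\mu).
\end{equation}
Apply Lemma \ref{L} to the parameter $(\theta,U)$, with one point process and $b_1=0$, along the path $s(u)=(u/a,1-u)$. For $y,z\ge a$ we have $\kappa(y,z)\le(y-z)^2/(2a)$. By (\ref{dH0}) and (\ref{dHj}), $H_{s(u)}(\Gamma)$ is nondecreasing in $u$. Summing over the level sets $\Gamma$ of $U$ gives $I(U;\mu)\le I(U;Y)$. Subtracting both sides from $I(U;\theta)$ proves (\ref{ln}).

Fix $r>2R(\cP_1)$, and let $A_0$ be the finite set $\tau(\Theta)$. Moving an estimator to the nearest point of $A_0$ at most doubles its error. So there is an estimator $\hat\tau$ in $\cP_1$ with values in $A_0$ and $\E_\theta d(\theta,\hat\tau)\le r$ for all $\theta$. For $\beta>0$ and any prior $\pi$ on $\Theta$, set
\[
g_\beta(\pi)=\min_q\Big\{-\frac1\beta\sum_\theta\pi(\theta)\log\sum_{z\in A_0}q(z)e^{-\beta d(\theta,z)}\Big\},
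\]
where $q$ ranges over probability measures on $A_0$. The Gibbs variational formula, with $q$ equal to the law of $U$, shows that
\begin{equation}\label{gibbs}
g_\beta(\pi)\le\E\, d(\theta,U)+I(U;\theta)/\beta
\end{equation}
for every $A_0$-valued $U$. The relative entropy of the law of $\mu$ under $\theta$, with respect to the Poisson law of intensity $1$, is $\int\kappa(\lambda_\theta,1)\,d\Lambda\le n$. Hence $I(\hat\tau;\theta)\le n$, and (\ref{gibbs}) gives
\begin{equation}\label{start}
g_{n/r}(\pi)\le2r .
\end{equation}

Next let $q$ attain the minimum in $g_\beta(\pi)$. For $x\in A_0$, let $q_x$ be the probability measure proportional to $q(z)e^{-\beta d(x,z)}$. Given $\theta$, draw $U$ from $q_{\tau(\theta)}$. The equality case of the Gibbs formula gives $\E\, d(\theta,U)\le g_\beta(\pi)$. By the triangle inequality, $q_x\le e^{2\beta d(x,x')}q_{x'}$. Together with (\ref{ln}), this yields
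\begin{equation}\label{stab}
I(U;\theta\,|\,Y)\le I(U;\theta\,|\,\mu)\le\E\,\KL(q_{\tau(\theta)}\,\|\,q_{\hat\tau})\le2\beta r .
\end{equation}

We draw two conclusions from (\ref{stab}). First, apply (\ref{gibbs}) conditionally on $Y$. The posterior $\pi_Y$ then satisfies, for all $\beta'>0$,
\begin{equation}\label{step}
\E\, g_{\beta'}(\pi_Y)\le g_\beta(\pi)+2r\beta/\beta' .
\end{equation}
Second, draw $U'$ from the law of $U$ given $Y$, conditionally independently of $\theta$. The relative entropy of $(Y,\theta,U)$ with respect to $(Y,\theta,U')$ is $I(U;\theta\,|\,Y)$. For any two laws $P,Q$ and any event $B$, we have $(\sqrt{P(B)}-\sqrt{Q(B)})^2\le\KL(P\|Q)$. Hence
\[
\PP\big(d(\theta,U')>y\big)\le2\PP\big(d(\theta,U)>y\big)+4\beta r .
\]
Since $U'$ is an estimator based on $Y$, a posterior draw $\theta'$ given $Y$ satisfies
\begin{equation}\label{finish}
\PP\big(d(\theta,\theta')>2y\big)\le2\PP\big(d(\theta,U')>y\big)\le4g_\beta(\pi)/y+8\beta r .
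\end{equation}

Inequalities (\ref{step}) and (\ref{finish}) hold for every prior, so they apply to successive posteriors. Take $k+2$ copies of $Y$, independent given $\theta$, and let $\pi^{(j)}$ be the posterior after $j$ of them. Start from (\ref{start}) and apply (\ref{step}) $k$ times, dividing $\beta$ by $n^{1/k}$ each time. This gives
\[
\E\, g_{1/r}(\pi^{(k)})\le D:=4k\,n^{1/k}\,r .
\]
For $y\ge D$ put $\beta=(yr)^{-1/2}$. One more use of (\ref{step}) gives $\E\, g_\beta(\pi^{(k+1)})\le D+2\sqrt{yr}$. By (\ref{finish}), a posterior draw given all $k+2$ copies satisfies
\[
\PP\big(d(\theta,\theta')>2y\big)\le4D/y+16\sqrt{r/y}\le20\sqrt{D/y},\qquad y\ge D.
\]
Consequently $\E\, d(\theta,\theta')^{2/5}\le CD^{2/5}$.

This bound holds for every finitely supported prior on the original parameter set. By the minimax theorem for the loss $d^{2/5}$, some estimator in $\cG_{(k+2)/a}$ has error greater than $y$ with probability at most $C(D/y)^{2/5}$, for all $\theta$ and all $y>0$.

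We finish with the median device of \cite{ny}. Compute five independent copies of this estimator, and select one that is the centre of a smallest ball containing three of the five. If three copies lie within $y$ of $\tau(\theta)$, this ball has radius at most $2y$ and contains one of those three. The selected copy is then within $3y$ of $\tau(\theta)$. Its error thus exceeds $3y$ with probability at most $C(D/y)^{6/5}$. Integrating gives $R(\cG_{5(k+2)/a})\le CD$. It remains to let $r\downarrow2R(\cP_1)$ and to note that $5(k+2)\le15k$. The choice $k=\lceil\log n\rceil$ gives the second assertion.
\eop

\pf{Proof of Theorem \ref{T3}}
(i) The quadratic Bayes risk is attained by the posterior mean. It equals
\[
\E\|\tau(\theta)\|^2-\sum_{\theta,\theta'}K_s(\theta,\theta')\langle\tau(\theta),\tau(\theta')\rangle .
\]
By (\ref{dK}), its derivative in $s_j$ is
\[
-\E\int\Big\|\sum_\theta\pi_s(\theta)(\lambda_\theta-m_s)\,\tau(\theta)\Big\|^2\varphi_j\,d\Lambda .
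\]
If $\lambda_\theta\ge a$, take $b_1=0$ and $s(u)=(u/a,1-u)$. Since $\varphi_1\le1/a$, the Bayes risk is nonincreasing in $u$. This proves the left-hand inequality.

For the right-hand one, take $b_1=\varepsilon>0$ and $s(u)=(1-u,(1+\varepsilon)u)$. Since $(1+\varepsilon)\varphi_1\ge1$, the Bayes risk is again nonincreasing. The final experiment can be generated from $\cP_{1+\varepsilon}$. A point falls in the time interval $(1,1+\varepsilon]$ with probability at most $\varepsilon n$, so we may let $\varepsilon\to0$.

(ii) Let $(\cX,\cX')$ be $(\cP_1,\cG_1)$ or $(\cG_{1/a},\cP_1)$, with posteriors $\hat\pi$ and $\hat\pi'$. We have just shown that $\cX$ has the smaller quadratic Bayes risk for every prior. Let $\Theta_0$ and $\Theta_1$ be disjoint subsets of $\Theta$. Apply this comparison to the indicator of $\Theta_1$, under the prior conditioned on $\Theta_0\cup\Theta_1$. It gives the middle inequality in
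\begin{align}
\E\big[\hat\pi(\Theta_0)\hat\pi(\Theta_1)\big]
&\le\E\frac{\hat\pi(\Theta_0)\hat\pi(\Theta_1)}{\hat\pi(\Theta_0\cup\Theta_1)}
\le\E\frac{\hat\pi'(\Theta_0)\hat\pi'(\Theta_1)}{\hat\pi'(\Theta_0\cup\Theta_1)}\nonumber\\
&\le\E\min\{\hat\pi'(\Theta_0),\hat\pi'(\Theta_1)\},\label{test}
\end{align}
where $0/0=0$. The last term is the least error probability of a test in $\cX'$, when errors are counted only for $\theta\in\Theta_0\cup\Theta_1$.

Let $z_\theta$ be a real functional and $\hat z$ an estimator of it in $\cX'$, which we may assume bounded. For $u<v$ take $\Theta_0=\{z_\theta\le u\}$ and $\Theta_1=\{z_\theta\ge v\}$. The test that compares $\hat z$ with $(u+v)/2$ errs only if $[u,v]$ lies in the interval with centre $\hat z$ and length $2|\hat z-z_\theta|$.

For $p>1$, the measure $p(p-1)(v-u)^{p-2}du\,dv$ gives mass $L^p$ to the pairs $u<v$ in an interval of length $L$. Integrating (\ref{test}) against it, we find that a posterior draw in $\cX$ satisfies
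\[
\E|z_\theta-z_{\theta'}|^p\le2^{p+1}\,\E|\hat z-z_\theta|^p .
\]
The case $p=1$ follows by continuity. Apply this bound to each coordinate of $\tau(\theta)\in L^p$, integrate over the coordinates, and use $2^{p+1}\le4^p$.
\eop

\section{Applications}

We first allow the compensator to be random, as in Aalen's multiplicative intensity model \cite{aal}. Let $E=(0,1]\times E'$, and suppose that $\Lambda(\{t\}\times E')=0$ for every $t$. In the experiment $\cM$ we observe a multivariate point process on $(0,1]\times E'$ with compensator
\begin{equation}
Z(t,x)\,\lambda_\theta(t,x)\,\Lambda(dt,dx).
\end{equation}
Here $Z$ is a known predictable function on the canonical space. It may depend on the past of the process in any way.

\begin{theorem}\label{A1}
Suppose that $0<c\le Z\le1$ and $0<a\le\lambda_\theta\le1$. Then
\[
\frac{R(\cG_{C(\log n)/a})}{C\log n}\le R(\cM)\le3R(\cG_{c/(C\log^2n)}).
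\]
In the setting of Theorem \ref{T3}(i), $R_2(\cG_{1/a})\le R_2(\cM)\le R_2(\cG_c)$.
\end{theorem}

\pf{Proof}
Keep each point of $\cM$ with probability $c/Z$. The resulting process has the deterministic compensator $c\lambda_\theta\Lambda$, so it is Poisson \cite[Theorem II.4.8]{js}. Conversely, start from a Poisson process with mean measure $\lambda_\theta\Lambda$. Keep its points in order of time with probability $Z$, computed from the points already kept. The result has the law of $\cM$, because the compensator determines the law \cite[Theorem III.1.26]{js}. Thus $R_p(\cP_1)\le R_p(\cM)\le R_p(\cP_c)$, and Theorems \ref{T1}--\ref{T3} apply.
\eop

Next we turn to density estimation. Let $f_\theta$, $\theta\in\Theta$, be densities with respect to a probability measure $Q$ on $E$. Let $\cD_n$ be the experiment of $n$ independent observations from $f_\theta$. Let $\cZ_t$ be the experiment
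\begin{equation}
Y(dx)=f_\theta(x)\,Q(dx)+t^{-1/2}\,W(dx),
\end{equation}
where $W$ has control measure $Q$. Let $\Delta$ be the diameter of $\tau(\Theta)$.

\begin{theorem}\label{A2}
Suppose that $0<a\le f_\theta\le b$. There is a constant $C$, depending only on $a$ and $b$, such that for $n\ge2$,
\begin{equation}\label{dens}
\frac{R(\cZ_{Cn\log n})}{C\log n}-\Delta e^{-n/4}\le R(\cD_n)\le6R(\cZ_{n/(C\log^2n)}).
\end{equation}
In particular, for every $\alpha\ge0$,
\[
R(\cD_n)=n^{-\alpha+o(1)}\quad\text{if and only if}\quad R(\cZ_n)=n^{-\alpha+o(1)}.
\]
If $A$ is a compact subset of an $L^p$ space, $1\le p<\infty$, then
\begin{equation}\label{densp}
\tfrac14R_p(\cZ_{2n/a})-\Delta e^{-n/(4p)}\le R_p(\cD_n)\le8R_p(\cZ_{n/(2b)}).
\end{equation}
\end{theorem}

\pf{Proof}
Let $\tilde\cD_t$ be the experiment whose sample size is Poisson with mean $t$. A Poisson variable of mean $n/2$ is at most $n$ with probability at least $1/2$. One of mean $2n$ is less than $n$ with probability at most $e^{-n/4}$. Conditioning Bayes risks on the sample size, we get
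\begin{equation}\label{pois}
R_p(\tilde\cD_{2n})-\Delta e^{-n/(4p)}\le R_p(\cD_n)\le2R_p(\tilde\cD_{n/2}).
\end{equation}
Take $\lambda_\theta=f_\theta/b\in[a/b,1]$ and $\Lambda=NQ$. Then $\cP_T$ is equivalent to $\tilde\cD_{TN/b}$, and $\cG_T$ to $\cZ_{TN/b^2}$. The lower bounds follow from Theorems \ref{T2} and \ref{T3} with $N=2nb$. The upper bound in (\ref{densp}) follows from Theorem \ref{T3} with $N=nb/2$. The upper bound in (\ref{dens}) follows from Theorem \ref{T1} with $k=\lceil\log_3(nb)\rceil$ and $N=nb/(18k^2)$. The statement about exponents follows from (\ref{dens}), since both risks are monotone in the sample size.
\eop

With $\tau(\theta)=\sqrt{f_\theta}$ and $p=2$, inequality (\ref{densp}) covers the Hellinger loss of \cite{vdg,wls} for totally bounded models. Note that it concerns the best estimator, which need not be the maximum likelihood estimator.

\begin{remark}\rm
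The drift in Theorem \ref{A2} must be $f$, and not $\sqrt f$ as in (\ref{nuss}). Take all densities on $[0,1]$ with values in $[1/2,3/2]$, and let $\tau(f)=\int\sqrt f$. In (\ref{nuss}) this functional is estimated at rate $n^{-1/2}$. Now let $f$ equal $3/2$ on a random half of $2N$ equal intervals and $1/2$ on the others. As $N\to\infty$, the law of the sample tends in total variation to its law under $f\equiv1$, while the values of $\tau$ differ by a fixed amount. So $R(\cD_n)$ does not tend to zero.
\end{remark}

For a convex model, any positive smoothness removes the logarithm from the upper bound. This includes the range in which Le Cam equivalence fails.

\begin{theorem}\label{A3}
Let $Q$ be Lebesgue measure on $[0,1]^D$. Let $\Theta$ be a convex set of densities with $|f(x)-f(y)|\le L|x-y|^s$, where $0<s\le1$. There is a constant $C$, depending only on $D$, $L$ and $s$, such that for every $\tau$, every compact $(A,d)$ and every $n\ge2$,
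\[
R(\cD_n)\le C\,R(\cZ_{n/C}).
\]
\end{theorem}

\pf{Proof}
The densities are bounded by some $b=b(D,L)$. Choose $f_0,f_1\in\Theta$ with $d(f_0,f_1)\ge\Delta/2$, and cut the segment between them into $\lceil b\sqrt n\,\rceil$ equal parts. The endpoints of some part are at distance at least $\Delta/(2\lceil b\sqrt n\,\rceil)$. Their laws in $\cZ_n$ are within $1/2$ in total variation. The two-point bound gives
\begin{equation}\label{diam}
\Delta\le C\sqrt n\,R(\cZ_n).
\end{equation}
Since $R(\cD_n)\le\Delta$, we may assume that $n$ is large.

Put $\gamma=s/(4s+2D)$ and $\rho=n^{-\gamma}$. From half of the sample, build a histogram $\tilde f$ on cubes with side of order $n^{-1/(2s+D)}$. By Bernstein's inequality and a union bound,
\[
\|\tilde f-f\|_\infty\le Cn^{-2\gamma}\sqrt{\log n}\le b\rho/2
\]
with probability at least $1-1/n$.

Given $\tilde f$, consider the submodel $\{f\in\Theta:\|f-\tilde f\|_\infty\le b\rho/2\}$. If it is nonempty, the functions $f/b$ satisfy the hypothesis of (\ref{local}) with $\ell=(\tilde f/b-\rho/2)_+$. Take $k=\lceil1/\gamma\rceil$, so that $\delta\le1/n$. Apply (\ref{pois}) and (\ref{local}) to the other half of the sample, with $\Lambda=NQ$ and $N$ a suitable constant multiple of $n$. This gives an estimator with risk at most $CR(\cZ_{n/C})$ on the submodel. At the cost of a factor $2$, it takes values in the closure of $\tau(\Theta)$. If the submodel is empty, use any point of $\tau(\Theta)$. Hence $R(\cD_n)\le CR(\cZ_{n/C})+\Delta/n$, and (\ref{diam}) completes the proof.
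\eop

Finally we return to stochastic integrals. Take the simplest model, that of all functions $\lambda:E\to[0,1]$. Let the loss be
\begin{equation}\label{ipm}
\max_{\psi\in\Psi}\Big|\hat\tau_\psi-\int\psi\lambda\,d\Lambda\Big|
\end{equation}
for a finite class $\Psi$. The approach through Bernstein's inequality is to choose deterministic integrands $W^\psi$ and constants $c_\psi$, to set
\begin{equation}\label{lin}
\hat\tau_\psi=c_\psi+W^\psi*\mu_T ,
\end{equation}
and to bound $\max_\psi|W^\psi*(\mu-\nu)_T|$ by chaining. One might expect this to be optimal up to a constant, since linear estimators are nearly minimax on hyperrectangles for quadratic loss \cite{dlm}. Theorem \ref{T1} allows us to refute this by a Gaussian computation.

\begin{theorem}\label{A4}
For every sufficiently large integer $J$ there are a finite set $E$, a measure $\Lambda$ of mass at most $2J^{12J}$ and a finite class $\Psi$ with the following property. For $T=J^3$, the model of all $\lambda:E\to[0,1]$ and the loss (\ref{ipm}), we have $R(\cP_T)\le12$, while every estimator of the form (\ref{lin}) has maximal risk at least $J/6$.
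\end{theorem}

In terms of $N=T\Lambda(E)$, the ratio is at least of order $\log N/\log\log N$.

\pf{Proof}
Put $n_j=J^{12j}$ and $h_j=Tn_j$ for $0\le j\le J$. Consider the tree whose nodes of depth $j$ are the sequences $(\sigma_1,\dots,\sigma_j)$ with $\sigma_i\in\{-1,1\}^{h_i}$. For $1\le j\le J$, let $(E_j,Q_j)$ be a finite probability space carrying independent uniform variables
\[
\iota_u\in\{1,\dots,h_j\},\qquad\epsilon_u\in\{-1,1\},
\]
indexed by the nodes $u$ of depth $j-1$. Let $E$ be the disjoint union of the $E_j$, and let $\Lambda=\sum_jn_jQ_j$.

For a node $v=(u,\sigma)$ of depth $j$, let $e_v=\epsilon_u\,\sigma(\iota_u)$ on $E_j$ and $e_v=0$ elsewhere. Each branch $v_1,\dots,v_J$ defines a function $\psi=\sum_je_{v_j}/n_j$, and these functions form $\Psi$. Then
\[
\int\psi\lambda\,d\Lambda=\sum_{j=1}^Jw(v_j),\qquad w(v)=\int e_v\lambda\,dQ_j\in[-1,1].
\]
We take $A=[-J,J]^\Psi$.

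We first construct an estimator in $\cG_2$, regarded as two copies of $\cG_1$. For $u$ of depth $j-1$, let $F_u$ be the span of the functions $\epsilon_u1_{\{\iota_u=i\}}$, $i\le h_j$. These spaces are orthogonal in $L^2(Q_j)$. Let $S_u$ be the squared norm of the projection of $\lambda$ on $F_u$. Then $\sum_uS_u\le1$ at each depth, and $|w(v)|\le\sqrt{S_u}$ for each child $v$ of $u$.

The first copy gives this projection plus $n_j^{-1/2}$ times a standard Gaussian vector of $F_u$. Let $\hat S_u$ be the squared norm of that observation minus $h_j/n_j$. By the Gaussian and $\chi^2$ tail bounds, with probability at least $1-4e^{-y}$,
\[
|\hat S_u-S_u|\le2\sqrt{2y/n_j}+2\big(\sqrt{h_jy}+y\big)/n_j .
\]
For $y=3h_{j-1}$ the right-hand side is $O(J^{-3})$. There are at most $e^{2h_{j-1}}$ nodes of depth $j-1$. So outside an event of probability $4Je^{-T}$, we have $|\hat S_u-S_u|\le J^{-2}$ for all $u$.

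Call $u$ \emph{flagged} if $\hat S_u\ge2J^{-2}$. Call a node \emph{active} if it or one of its descendants is flagged. Outside the exceptional event, each flagged node has $S_u\ge J^{-2}$. So at most $J^3$ nodes are flagged and at most $J^4$ are active.

For active $v$, estimate $w(v)$ by $n_j^{-1}\int e_v\,dY$ from the second copy, clipped to $[-1,1]$. For all other nodes use $0$. Outside the exceptional event, the errors at the active nodes have total conditional mean at most $J^4n_1^{-1/2}=J^{-2}$. On any branch the active nodes form an initial segment. The first inactive node contributes an error of at most $1$. Each later node has an unflagged parent, so it contributes at most $\sqrt3/J$. Therefore
\[
R(\cG_2)\le J^{-2}+1+\sqrt3+8J^2e^{-T}\le4 .
\]
Apply Theorem \ref{T1} to the measure $2\Lambda$, with $k=O(J\log J)$. For large $J$ we have $18k^2\le T$, so $R(\cP_T)\le12$.

Now suppose that an estimator of the form (\ref{lin}) has maximal risk $r<\infty$. Let the true intensity be $\lambda\equiv1/2$, and choose a branch from the data as follows. Given $u=v_{j-1}$, each cell $\{\iota_u=i\}$ of $E_j$ holds a Poisson number of points, with mean $1/2$. Let $\sigma_j(i)$ be the value of $\epsilon_u$ at a uniformly chosen point of this cell, or a random sign if the cell is empty. Let $\psi$ be the resulting element of $\Psi$.

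The vector $\sigma_j$ is uniform and independent of everything in $E_1,\dots,E_{j-1}$. Given $\sigma_j(i)$, the number of points in the cell keeps its law, the chosen point has $e_{v_j}=1$, and the other points are uniform in the cell. Hence, given $\psi$, the mean measure of $\mu$ is $\lambda^\psi\,dt\,d\Lambda$, where
\[
\lambda^\psi=\frac12+\eta\sum_{j=1}^Je_{v_j},\qquad\eta=1-e^{-1/2}.
\]
The function $\lambda^\psi$ belongs to the model, so the bias of (\ref{lin}) at $\lambda^\psi$ is at most $r$. The expectation of (\ref{lin}) depends only on the mean measure. Thus
\[
\E[\hat\tau_\psi\,|\,\psi]\ge\int\psi\lambda^\psi\,d\Lambda-r=\frac12\int\psi\,d\Lambda+\eta J-r .
\]
The risk at $\lambda\equiv1/2$ is therefore at least $\eta J-r$. It follows that $r\ge\eta J/2\ge J/6$.
\eop

\begin{remark}\rm
In all our results the unknown function is evaluated only at the current time and mark. Models in which it is also evaluated at earlier marks, such as Markov chains with unknown transition density, are not covered. Our estimators come from the minimax theorem, and we make no claim about their computational cost.
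\end{remark}

\end{document}
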